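\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\D}[2]{D\left(#1\,\middle\Vert\,#2\right)}

\begin{document}

\title{Quadratic Contraction of Information Divergence\\ for Exchangeable Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Delta_k$ be the information divergence of the first $k$ terms of a
finite exchangeable sequence from the nearest mixture of i.i.d.\
sequences. We prove that $\Delta_k/(k(k-1))$ is non-decreasing in $k$,
for every exchangeable sequence with values in a standard Borel space.
This is a finite de Finetti theorem that adapts to the individual
sequence, and its constant is optimal for every pair of sample sizes.
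As consequences we prove a conjecture of Harremo{\"e}s and Mat{\'u}{\v s}
on binomial approximation, and we show that thinning by a factor $t$
reduces the divergence from the mixed Poisson distributions to at most
$t^2$ times its value.
\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be exchangeable random variables with joint
distribution $P$, and let $P_k$ be the distribution of the first $k$ of
them. By a \emph{mixture} we mean a distribution of the form
$M_k=\int R^k\,\mathrm{d}\nu(R)$, where $R^k$ is the $k$-fold product of
the probability measure $R$. De Finetti's theorem says that $P$ is a
mixture if it extends to an infinite exchangeable sequence. Sampling
without replacement shows that a finite exchangeable sequence need not be
a mixture. We measure the failure by
\[
\Delta_k=\Delta_k(P)=\inf_{\nu}\D{P_k}{\int R^k\,\mathrm{d}\nu(R)}.
\]

Much is known about the worst case. Diaconis and Freedman \cite{DF}
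treated total variation. For information divergence one has
\begin{equation}
\Delta_k\leq\frac{(C-1)k(k-1)}{2(n-1)(n-k+1)}
\qquad\text{and}\qquad
\Delta_k\leq\ln\frac{n^k(n-k)!}{n!}.\label{eq:worst}
\end{equation}
The first bound holds for an alphabet with $C$ letters. It was derived in
\cite{JGK} from a bound by Stam \cite{Stam} on hypergeometric
distributions, which Harremo{\"e}s and Mat{\'u}{\v s} \cite{HM} refined.
The second bound \cite{SAY,GJK} does not involve the alphabet, but for
$k\leq n/2$ it is of order $k^2/n$ rather than $k^2/n^2$.

Neither bound improves when the whole sequence is already close to a
mixture. The classical way to use such information is the inequality
\begin{equation}
\D{P_k}{Q^k}\leq\frac{k}{n}\,\D{P_n}{Q^n},\label{eq:Han}
\end{equation}
a form of Han's inequality \cite{Han} that underlies Csisz{\'a}r's
conditional limit theorem \cite{Csiszar}. The linear factor is often too
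large. Lacker \cite{Lacker} found the rate $k^2/n^2$ for mean field Gibbs
measures under assumptions such as high temperature or convexity; see
\cite{AL} for recent work in this direction. For urns observed through
noise, Tang and Polyanskiy \cite{TP} obtained the factor $k/n$ for
information divergence, while Han and Niles-Weed \cite{HNW} obtained the
factor $k(k-1)/(n(n-1))$ for $\chi^2$-divergence by an orthogonal
expansion. However, (\ref{eq:Han}) has no general quadratic version. If
all the variables equal one fair bit, then
$\min_Q D(P_k\Vert Q^k)=(k-1)\ln2$.

We show that the quadratic factor is always valid once product measures
are replaced by mixtures. For every exchangeable sequence with values in
a standard Borel space and $2\leq k\leq n$,
\begin{equation}
\Delta_k\leq\frac{k(k-1)}{n(n-1)}\,\Delta_n\label{eq:main}
\end{equation}
(Theorem \ref{thm:main}). In other words, the divergence per pair of
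observations is monotone in the sample size. The factor cannot be reduced
for any $k$ and $n$, even for a binary alphabet (Theorem
\ref{thm:sharp}). With the slightly larger factor $k^2/n^2$ one mixing
measure serves all $k$, and it can be taken to be optimal for the whole
sequence (Theorem \ref{thm:erasure}). These results do not improve
(\ref{eq:worst}) in the worst case. They replace the worst case by the
sequence at hand.

Inequality (\ref{eq:main}) can be read in two directions. As an upper
bound on $\Delta_k$ it gives approximation by mixtures at the rate
$k^2/n^2$ for a sample conditioned on any symmetric event of fixed
positive probability, and for a class of mean field models at all
temperatures. As a lower bound on $\Delta_n$ it leads to a proof of the
conjecture on Kravchuk polynomials in \cite[Conjecture 3.4]{HM}, in a
larger range than was conjectured (Theorem \ref{thm:binomial}).

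The proof studies an extremal distribution and shows that it must be a
product measure. This strategy is familiar from the work of Rothaus
\cite{Rothaus} on logarithmic Sobolev inequalities. Here the equation
satisfied by the extremal distribution is tested by overwriting one
observation with a copy of another, which is the resampling step of the
Moran model \cite{Moran}. This step changes the distribution of a
subsample only if the subsample contains both observations, and that is
why pairs are counted in (\ref{eq:main}).

\section{Approximation by mixtures}

The alphabet $A$ is a standard Borel space, $n\geq2$, and $P=P_n$ is an
exchangeable distribution on $A^n$. We write $X^j=(X_1,\dots,X_j)$ and
$bin(n,t;k)=\binom{n}{k}t^k(1-t)^{n-k}$. We use the standard properties
of information divergence, including joint convexity, the data processing
inequality and the variational inequality
\begin{equation}
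E_P\left[\ln\Phi\right]\leq\D{P}{M}+\ln E_M\left[\Phi\right]\label{eq:DV}
\end{equation}
for bounded $\Phi\geq0$.

The number $\Delta_n$ is finite. Indeed, $n$ draws with replacement from
$X_1,\dots,X_n$ have a mixture $M$ as their distribution. With
probability $n!/n^n$ no index is repeated, so $M\geq(n!/n^n)P$ and
$\Delta_n\leq\ln(n^n/n!)$.

Put $I_j=I\left(X_j;X_{j+1}\mid X^{j-1}\right)$. The next identity was
given for urns in \cite[Lemma 4.1]{HM}, and its proof only needs
exchangeability.

\begin{lemma}\label{lem:chain}
Let $A$ be finite and let $Q$ have full support. For $0\leq k\leq n$,
\[
\D{P_k}{Q^k}=k\,\D{P_1}{Q}+\sum_{j=1}^{k-1}(k-j)I_j .
\]
In particular, $D(P_k\Vert Q^k)$ is a convex function of $k$.
\end{lemma}

\begin{proof}
By the chain rule the left hand side equals
$kD(P_1\Vert Q)+\sum_{m=1}^{k-1}I(X^m;X_{m+1})$. By the chain rule and
exchangeability, $I(X^m;X_{m+1})=I_1+\dots+I_m$.
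\end{proof}

We call $P$ \emph{sub-multinomial} if there is a probability measure $Q$
such that
\begin{equation}
E_P\left[\prod_{i=1}^{n}h(X_i)\right]\leq\left(\int h\,\mathrm{d}Q\right)^n\label{eq:sub}
\end{equation}
for all bounded measurable $h\geq0$. Taking $h=1\pm s1_B$ and letting
$s\to0$ shows that $Q$ must be the marginal $P_1$. If $A$ is finite and
$Q$ has full support, then (\ref{eq:sub}) says that the density
$F=P/Q^n$ satisfies $E_{R^n}[F]\leq1$ for all probability measures $R$.

\begin{lemma}\label{lem:best}
If $P$ is sub-multinomial with marginal $Q$, then
$\Delta_n=D(P\Vert Q^n)$.
\end{lemma}

\begin{proof}
Let $A$ be finite and let $M=\int R^n\,\mathrm{d}\nu(R)$. We use Jensen's
inequality and then (\ref{eq:sub}) with $h=R/Q$ on the support of $Q$.
This gives
\[
\D{P}{Q^n}-\D{P}{M}=E_P\left[\ln\frac{M}{Q^n}\right]
\leq\ln\int E_P\left[\frac{R^n}{Q^n}\right]\mathrm{d}\nu(R)\leq0 .
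\]
For a general alphabet we quantize all coordinates by one finite
partition. This preserves (\ref{eq:sub}) and does not increase
$\Delta_n$. The supremum of the quantized divergences from the product
measure is $D(P\Vert Q^n)$.
\end{proof}

The following decomposition rests on the usual optimality condition for
a reverse information projection on a set of mixtures
\cite{Lindsay,LiBarron}.

\begin{lemma}\label{lem:decomp}
Let $A$ be finite. There is a finite mixture $M=\sum_i\nu_iR_i^n$ with
$D(P\Vert M)=\Delta_n$, and there are sub-multinomial distributions
$P^{(i)}$ with marginals $R_i$ such that
\[
P=\sum_i\nu_iP^{(i)},\qquad
\Delta_n=\sum_i\nu_i\,\D{P^{(i)}}{R_i^n}.
\]
\end{lemma}

\begin{proof}
The mixtures form the convex hull of a compact set in a finite
dimensional space. Hence the infimum is attained by a finite mixture $M$,
and we may assume that all $\nu_i>0$. Put $F=P/M$ on the support of $P$
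and $F=0$ elsewhere. The derivative of $D(P\Vert(1-s)M+sR^n)$ at $s=0$ is
$1-E_{R^n}[F]$, so $E_{R^n}[F]\leq1$ for all $R$. Since $E_M[F]=1$,
equality holds for every $R_i$. Thus $P^{(i)}=F\cdot R_i^n$ is an
exchangeable probability measure. It satisfies (\ref{eq:sub}) with
$Q=R_i$, as we see by taking $R$ proportional to $h\cdot R_i$. Finally
$\Delta_n=E_P[\ln F]=\sum_i\nu_iE_{P^{(i)}}[\ln F]$.
\end{proof}

\begin{lemma}\label{lem:inherit}
Let $A$ be finite, and let $P$ be sub-multinomial with a marginal $Q$ of
full support. Put $F_0=1$ and $F_k=P_k/Q^k$. Then
\begin{equation}
\sum_{k=0}^{n}bin(n,t;k)\,E_{R^k}[F_k]\leq1\label{eq:inherit}
\end{equation}
for all $R$ and all $t\in[0,1]$. Further, $F_2(a,a)\leq1$ for all
$a\in A$.
\end{lemma}

\begin{proof}
Insert $h=1-t+tR/Q$ in (\ref{eq:sub}) and expand the product. This gives
(\ref{eq:inherit}). If $R$ is the point mass at $a$, then $F_0=F_1=1$
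leads to
\[
\sum_{k=2}^{n}bin(n,t;k)\left(F_k(a,\dots,a)-1\right)\leq0 .
\]
Divide by $t^2$ and let $t\to0$.
\end{proof}

\section{Quadratic bounds on information divergence}

Inequality (\ref{eq:inherit}) controls a binomial average and not the
individual terms. We therefore begin with a subsample of random size,
where each observation is kept with probability $t$. Subsamples of fixed
size will be recovered by differentiating at $t=1$.

Fix $0<t<1$. For $S\subseteq\{1,\dots,n\}$ put
$w_S=t^{|S|}(1-t)^{n-|S|}$, so that
\begin{equation}
\sum_S w_S=1,\qquad\sum_{S\supseteq\{1,2\}}w_S=t^2 .\label{eq:weights}
\end{equation}
Consider a family $f=(f_0,\dots,f_n)$, where $f_k$ is a symmetric
non-negative function on $A^k$. We write $f(x_S)$ for $f_{|S|}(x_S)$,
where $x_S=(x_i)_{i\in S}$. We call $f$ \emph{admissible} if
\[
\sum_S w_S\,E_{R^n}\left[f(X_S)\right]\leq1
\]
for all probability measures $R$ on $A$. The next lemma is the main step
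of the paper.

\begin{lemma}\label{lem:core}
Let $A$ be finite and let $0<\beta\leq t^{-2}$. If $f$ is admissible,
then the function
\[
\Phi_f(x)=\prod_S f(x_S)^{\beta w_S}
\]
satisfies $E_{Q^n}[\Phi_f]\leq1$ for all probability measures $Q$ on $A$.
\end{lemma}

\begin{proof}
By continuity in $\beta$ we may assume that $\beta t^2<1$. The admissible
families form a closed set, and the choice of a uniform $R$ shows that it
is bounded. Hence $E_{Q^n}[\Phi_f]$ attains its maximum $Z$ at some pair
$(f,Q)$. The constant family $1$ is admissible, so $Z\geq1$. We have to
prove that $Z=1$. The restriction of an admissible family to a smaller
alphabet is admissible. By induction on the size of $A$ we may therefore
assume that $Q$ has full support.

Define the exchangeable distribution
\[
P(x)=\frac{\Phi_f(x)}{Z}\,Q^n(x).
\]
Maximality in $Q$ gives $E_{R^n}[\Phi_f/Z]\leq1$ for all $R$, so $P$ is
sub-multinomial with marginal $Q$. By Lemma \ref{lem:inherit} the family
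$F=(F_0,\dots,F_n)$ of densities $F_k=P_k/Q^k$ is admissible.

\emph{Step 1: $f=F$.} On the support of $P$ all the numbers $f(x_S)$ and
$F(x_S)$ are positive. Maximality in $f$ and Jensen's inequality give
\[
Z\geq E_{Q^n}[\Phi_F]\geq Z\,E_P\left[\frac{\Phi_F}{\Phi_f}\right]
\geq Z\exp\left(\beta\sum_S w_S\,E_P\left[\ln\frac{F(X_S)}{f(X_S)}\right]\right).
\]
So the sum in the exponent is at most $0$. This sum has the form
$\sum p\ln(p/q)$ for the two measures
\[
p=w_SF(x_S)Q^{|S|}(x_S),\qquad q=w_Sf(x_S)Q^{|S|}(x_S)
\]
on the set of pairs $(S,x_S)$. Here $p$ has mass $1$ and $q$ has mass at
most $1$. Therefore $p=q$, and $f=F$. In particular,
\begin{equation}
\ln F_n(x)=\beta\sum_S w_S\ln F(x_S)-\ln Z\label{eq:EL}
\end{equation}
on the support of $P$.

\emph{Step 2: the support is closed under copying.} Assume that $P(x)>0$
and put $y=(x_1,x_1,x_3,\dots,x_n)$. We claim that $P(y)>0$. Suppose on
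the contrary that $\Phi_f(y)=0$. If $S$ does not contain both $1$ and
$2$, then $y_S$ is a subsequence of $x$, so $f(y_S)>0$. By
(\ref{eq:weights}) there is a constant $c>0$ such that
\[
Q^n(y)\,\Phi_{f+\epsilon}(y)\geq c\,\epsilon^{\beta t^2}
\]
for all $\epsilon>0$. We also have $\Phi_{f+\epsilon}\geq\Phi_f$
everywhere. The family $(f+\epsilon)/(1+\epsilon)$ is admissible, so
\[
Z\geq(1+\epsilon)^{-\beta}\left(Z+c\,\epsilon^{\beta t^2}\right).
\]
This is false for small $\epsilon$ because $\beta t^2<1$.

\emph{Step 3: the effect of copying.} Let $X$ have distribution $P$ and
put $Y=(X_1,X_1,X_3,\dots,X_n)$. By Step 2 the numbers
\[
\Gamma_k=E\left[\ln F_k(Y^k)-\ln F_k(X^k)\right],\qquad2\leq k\leq n,
\]
are finite, and (\ref{eq:EL}) applies to both $X$ and $Y$. If $S$ does
not contain both $1$ and $2$, then $Y_S$ and $X_S$ have the same
distribution by exchangeability. If it contains both, then $(X_S,Y_S)$
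has the same distribution as $(X^{|S|},Y^{|S|})$. Hence (\ref{eq:EL})
gives
\begin{equation}
\Gamma_n=\beta\sum_{S\supseteq\{1,2\}}w_S\,\Gamma_{|S|}.\label{eq:balance}
\end{equation}

Next we bound $\Gamma_k$ from above. By Lemma \ref{lem:inherit},
\begin{equation}
\Gamma_2=E\left[\ln F_2(X_1,X_1)\right]-I_1\leq-I_1 .\label{eq:G2}
\end{equation}
Let $2\leq k<n$, and let $P(\cdot\mid x^k)$ denote the conditional
distribution of $X_{k+1}$ given $X^k=x^k$. Since $Y_{k+1}=X_{k+1}$,
\[
\Gamma_k-\Gamma_{k+1}
=E\left[\ln\frac{P(X_{k+1}\mid X^k)}{P(X_{k+1}\mid Y^k)}\right].
\]
The distribution $P(\cdot\mid Y^k)$ depends only on $X_1,X_3,\dots,X_k$.
Its expected logarithmic loss is therefore at least the conditional
entropy $H(X_{k+1}\mid X_1,X_3,\dots,X_k)$. Thus
\begin{equation}
\Gamma_k-\Gamma_{k+1}\geq I\left(X_2;X_{k+1}\mid X_1,X_3,\dots,X_k\right)=I_k .\label{eq:Gk}
\end{equation}

\emph{Step 4: conclusion.} By (\ref{eq:Gk}) we have
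$\Gamma_k\geq\Gamma_n$ for all $k$. Now (\ref{eq:balance}) and
(\ref{eq:weights}) give $\Gamma_n\geq\beta t^2\Gamma_n$, so
$\Gamma_n\geq0$. On the other hand, (\ref{eq:G2}) and (\ref{eq:Gk}) give
\[
\Gamma_n\leq-\left(I_1+\dots+I_{n-1}\right).
\]
Hence every $I_j$ is zero, and $P=Q^n$ by Lemma \ref{lem:chain}.
Therefore $f=F=1$ and $Z=1$.
\end{proof}

\begin{theorem}\label{thm:erasure}
Let $P$ be an exchangeable distribution on $A^n$, where $A$ is a standard
Borel space. There is a mixing measure $\nu$ such that the mixtures
$M_k=\int R^k\,\mathrm{d}\nu(R)$ satisfy $D(P_n\Vert M_n)=\Delta_n$ and
\begin{align}
\sum_{k=0}^{n}bin(n,t;k)\,\D{P_k}{M_k}&\leq t^2\Delta_n,&&0\leq t\leq1,\label{eq:erasure}\\
\D{P_k}{M_k}&\leq\frac{k^2}{n^2}\,\Delta_n,&&0\leq k\leq n.\label{eq:single}
\end{align}
\end{theorem}

\begin{proof}
Let $A$ be finite. Assume first that $P$ is sub-multinomial with marginal
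$Q$, and restrict the alphabet to the support of $Q$. For $0<t<1$ the
family $F$ of densities is admissible by Lemma \ref{lem:inherit}. Lemma
\ref{lem:core} with $\beta=t^{-2}$ and Inequality (\ref{eq:DV}) give
\[
t^{-2}\sum_{k=0}^{n}bin(n,t;k)\,\D{P_k}{Q^k}=E_P\left[\ln\Phi_F\right]\leq\D{P}{Q^n}.
\]
By Lemma \ref{lem:best} this is (\ref{eq:erasure}) with $M_k=Q^k$. The
cases $t=0$ and $t=1$ are trivial. The divergence is convex in the sample
size by Lemma \ref{lem:chain}, so (\ref{eq:single}) follows from Jensen's
inequality with $t=k/n$.

For a general $P$ we apply these inequalities to the components in Lemma
\ref{lem:decomp} and take the average. This is sufficient because joint
convexity gives
\[
\D{P_k}{M_k}\leq\sum_i\nu_i\,\D{P_k^{(i)}}{R_i^k}.
\]
The passage to general alphabets is carried out in Appendix
\ref{sec:general}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $P$ be an exchangeable distribution on $A^n$, where $A$ is a standard
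Borel space. Then
\[
\frac{\Delta_2}{\binom{2}{2}}\leq\frac{\Delta_3}{\binom{3}{2}}\leq\dots\leq\frac{\Delta_n}{\binom{n}{2}} .
\]
\end{theorem}

\begin{proof}
Both sides of (\ref{eq:erasure}) are polynomials in $t$ with finite
coefficients, and they agree at $t=1$. At this point the derivative of
the left hand side is therefore at least the derivative of the right hand
side. That is,
\[
n\left(\Delta_n-\D{P_{n-1}}{M_{n-1}}\right)\geq2\Delta_n .
\]
Hence $\Delta_{n-1}\leq\frac{n-2}{n}\Delta_n$, which is the last
inequality of the theorem. The others follow by applying it to
$P_{n-1},\dots,P_3$.
\end{proof}

\begin{remark}
The usual information theoretic approach to de Finetti's theorem is to
condition on some of the variables \cite{BGK}. Conditioning on $X^j$
gives $\Delta_k\leq\sum_{i=1}^{k-1}(k-i)I_{j+i}$ for $j\leq n-k$. For
$k=2$ this combines with Lemma \ref{lem:chain} to give
$D(P\Vert P_1^n)\geq\binom{n}{2}\Delta_2$, which is the special case used
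in Section \ref{sec:binomial}. For larger $k$ an average over $j$ gives
the order $k^2/n^2$, but with a loss in the constant, and for $k$ near
$n$ there are few variables left to condition on.
\end{remark}

Theorem \ref{thm:main} has a dual form that does not mention
exchangeability.

\begin{corollary}\label{cor:dual}
Let $2\leq k\leq n$, let $g\geq0$ be a bounded, measurable and symmetric
function on $A^k$, and put $\lambda=\sup_R E_{R^k}[g]$. For every
probability measure $Q$,
\[
E_{Q^n}\left[\prod_{|S|=k}g(X_S)^{1/\binom{n-2}{k-2}}\right]\leq\lambda^{\frac{n(n-1)}{k(k-1)}}.
\]
\end{corollary}

\begin{proof}
Let $Z$ be the left hand side and assume that $Z>0$. Let $P$ be the
distribution whose density with respect to $Q^n$ is the product divided
by $Z$. Put $\beta=\binom{n}{k}/\binom{n-2}{k-2}=\frac{n(n-1)}{k(k-1)}$.
By (\ref{eq:DV}) and Theorem \ref{thm:main},
\[
\ln Z=\beta E_{P_k}[\ln g]-\D{P}{Q^n}\leq\beta\left(\Delta_k+\ln\lambda\right)-\Delta_n\leq\beta\ln\lambda .\qedhere
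\]
\end{proof}

In Finner's generalization of H{\"o}lder's inequality \cite{Finner} the
exponents add up to $1$ at each coordinate. In Corollary \ref{cor:dual}
they add up to $1$ at each \emph{pair} of coordinates, and the price is
the supremum over $R$. When $g$ is the indicator of a hypergraph,
$\lambda$ is its normalized Lagrangian; see \cite{CY} for an entropic
description of this quantity.

\section{Lower bound for binomial distributions}\label{sec:binomial}

The normalized Kravchuk polynomial of order $2$ for $bin(n,p)$ is
\[
\tilde{\mathcal{K}}_2(x;n)=\frac{(x-np)^2+(2p-1)(x-np)-np(1-p)}{p(1-p)\left(2n(n-1)\right)^{1/2}}.
\]
Harremo{\"e}s and Mat{\'u}{\v s} \cite[Theorem 3.3]{HM} proved the next
inequality when $np$ is an integer and the Kravchuk moment lies in
$[-2^{-1/2},0]$. They conjectured that the condition on $np$ can be
removed. We remove it, and we also remove the lower limit on the moment.
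The corresponding inequality for Poisson distributions was studied in
\cite{HJK}.

\begin{theorem}\label{thm:binomial}
Let $n\geq2$ and $0<p<1$. If $W$ is a distribution on $\{0,\dots,n\}$
with $E_W[\tilde{\mathcal{K}}_2]\leq0$, then
\[
\D{W}{bin(n,p)}\geq\frac{1}{2}\left(E_W\left[\tilde{\mathcal{K}}_2\right]\right)^2 .
\]
\end{theorem}

Theorem \ref{thm:main} reduces this to a statement about two bits, which
is proved in Appendix \ref{sec:bits}. We write $d(a\Vert p)$ for the
divergence between the Bernoulli distributions with means $a$ and $p$.

\begin{lemma}\label{lem:bits}
Let $X_1,X_2$ be bits with common mean $a\in(0,1)$ and correlation
$-r<0$. Let $0<p<1$ and assume that
\[
m=-\frac{E\left[(X_1-p)(X_2-p)\right]}{p(1-p)}
\]
is non-negative. Then $I(X_1;X_2)+2r\,d(a\Vert p)\geq m^2/2$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:binomial}]
Let $P$ be the exchangeable distribution on $\{0,1\}^n$ under which the
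sum has distribution $W$, and let $a=E[X_1]$. Expanding
$\left(\sum_i(X_i-p)\right)^2$ gives
\[
\tilde{\mathcal{K}}_2\left(\sum_iX_i;n\right)=\binom{n}{2}^{-1/2}\sum_{i<j}\frac{(X_i-p)(X_j-p)}{p(1-p)}.
\]
Thus $E_W[\tilde{\mathcal{K}}_2]=-\binom{n}{2}^{1/2}m$, with $m$ as in
Lemma \ref{lem:bits}, and we may assume that $m>0$. Then
\[
Cov(X_1,X_2)=-mp(1-p)-(a-p)^2<0 .
\]
So $0<a<1$ and the correlation $-r$ is negative. The variance of the sum
is non-negative, which gives $r\leq1/(n-1)$.

For any function $h$ we have
\[
E\left[h(X_1)h(X_2)\right]=\left(E\left[h(X_1)\right]\right)^2+\left(h(1)-h(0)\right)^2Cov(X_1,X_2).
\]
Hence $P_2$ is sub-multinomial, and $\Delta_2=I(X_1;X_2)$ by Lemma
\ref{lem:best}. The sum is a sufficient statistic, so Theorem
\ref{thm:main} and Lemma \ref{lem:bits} give
\begin{align*}
\D{W}{bin(n,p)}&=n\,d(a\Vert p)+\D{P}{P_1^n}
\geq n\,d(a\Vert p)+\binom{n}{2}I(X_1;X_2)\\
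&\geq\binom{n}{2}\left(2r\,d(a\Vert p)+I(X_1;X_2)\right)\geq\binom{n}{2}\frac{m^2}{2}.\qedhere
\end{align*}
\end{proof}

\section{Bounds for thinning and Poisson approximation}

Let $W$ be a distribution on the non-negative integers. Its thinning
$T_tW$ is the distribution of the number of survivors when each of a
$W$-distributed number of items survives independently with probability
$t$. If $W$ has mean $\lambda$, then
$D(T_tW\Vert Po(t\lambda))\leq t\,D(W\Vert Po(\lambda))$ by a result of
Yu \cite{Yu}. This is the Poisson version of (\ref{eq:Han}). Let
$\Delta_{Po}(W)$ be the infimum of $D(W\Vert M)$ over all mixed Poisson
distributions $M$.

\begin{theorem}\label{thm:poisson}
For every $W$ and $0<t\leq1$,
\[
\Delta_{Po}(T_tW)\leq t^2\,\Delta_{Po}(W).
\]
If $\lambda>0$ and $E_W[z^X]\leq\exp(\lambda(z-1))$ for all $z\geq0$,
then
\[
\D{T_tW}{Po(t\lambda)}\leq t^2\,\D{W}{Po(\lambda)}.
\]
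\end{theorem}

\begin{proof}
Fix $M=\int Po(\mu)\,\mathrm{d}\nu(\mu)$ with $D(W\Vert M)<\infty$. For
large $\ell$ let $W_\ell$ be $W$ conditioned on $\{0,\dots,\ell\}$. Then
$D(W_\ell\Vert M)\to D(W\Vert M)$. The mixed binomial distributions
$\int bin(n,\min\{\mu/n,1\})\,\mathrm{d}\nu(\mu)$ converge pointwise to
$M$. We can therefore choose $n_\ell\geq\ell$ such that the exchangeable
sequence of $n_\ell$ bits whose sum has distribution $W_\ell$ satisfies
$\Delta_{n_\ell}\leq D(W_\ell\Vert M)+1/\ell$.

The left hand side of (\ref{eq:erasure}) is the divergence between the
two distributions of $(S,X_S)$, where $S$ is the random set of kept
indices. Apply the data processing inequality to $\sum_{i\in S}X_i$. We
get a mixed binomial distribution
$B_\ell=\int bin(n_\ell,\mu/n_\ell)\,\mathrm{d}\nu_\ell(\mu)$ with
\[
\D{T_tW_\ell}{B_\ell}\leq t^2\left(\D{W_\ell}{M}+1/\ell\right).
\]
Along a subsequence $\nu_\ell$ converges weakly on $[0,\infty]$. For
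fixed $j$ the probability $bin(n,\mu/n;j)$ converges to the Poisson
probability uniformly for bounded $\mu$, and it is at most
$\mu^j\exp(-\mu/2)$ when $n\geq2j$. Hence $B_\ell$ converges pointwise to
$cM'$, where $M'$ is mixed Poisson and $0\leq c\leq1$. Apply Fatou's
lemma to the non-negative terms $p\ln(p/q)-p+q$. It shows that $c>0$ and
\[
\D{T_tW}{M'}-\ln c-1+c\leq t^2\,\D{W}{M}.
\]
Since $c-1-\ln c\geq0$, the first claim follows.

The condition in the second claim gives
$E_W[Po(\mu)/Po(\lambda)]\leq1$ for all $\mu\geq0$. As in Lemma
\ref{lem:best} we get $\Delta_{Po}(W)=D(W\Vert Po(\lambda))$. Thinning
replaces $z$ by $1-t+tz$, so $T_tW$ satisfies the same condition with
$t\lambda$ in place of $\lambda$.
\end{proof}

\section{Bounds for urns and dependent samples}

Let ball number $b$ in an urn with $N$ balls carry a probability measure
$V_b$ on $A$. Balls are drawn without replacement, and when ball $b$ is
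drawn we observe an independent variable with distribution $V_b$. Let
$P_n$ be the distribution of the first $n$ observations. Sampling with
replacement gives $Q^n$, where $Q=\frac{1}{N}\sum_bV_b$.

\begin{theorem}\label{thm:urn}
For every such urn and $2\leq k\leq n\leq N$,
\[
\D{P_k}{Q^k}\leq\frac{k(k-1)}{n(n-1)}\,\D{P_n}{Q^n}.
\]
\end{theorem}

\begin{proof}
The left hand side of (\ref{eq:sub}) is the $n$th elementary symmetric
mean of the numbers $\int h\,\mathrm{d}V_b$. By Maclaurin's inequality
$P_n$ is sub-multinomial for every $n\leq N$. Now use Lemma
\ref{lem:best} and Theorem \ref{thm:main}.
\end{proof}

So the factor found in \cite{HNW} for $\chi^2$-divergence also holds for
information divergence. If each $V_b$ is the point mass at one of $C$
colors, we are comparing a multivariate hypergeometric distribution with
a multinomial distribution. When all colors are present, Stam's bound
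$I(X_1;X_2)\geq(C-1)/(2(N-1)^2)$ and the case $k=2$ give the lower bound
in \cite[Theorem 4.3]{HM}.

In the next theorem $P$ need not be close to any product measure.

\begin{theorem}\label{thm:gibbs}
Let $Q$ be a probability measure on $A$. In each of the following cases
there is a mixing measure such that $D(P_k\Vert M_k)\leq\kappa\,k^2/n^2$
for all $k\leq n$.
\begin{enumerate}
\item $P$ is $Q^n$ conditioned on a permutation invariant event $B$ of
positive probability, and $\kappa=-\ln Q^n(B)$.
\item The density of $P$ with respect to $Q^n$ is proportional to
\[
\exp\left(\frac{1}{2n}\Big\Vert\sum_iu(x_i)\Big\Vert^2-\frac{1}{2n}\Big\Vert\sum_iv(x_i)\Big\Vert^2\right),
\]
where $u$ and $v$ are bounded measurable functions with values in
Euclidean spaces, and $\kappa=\frac{1}{2}\sup\Vert v\Vert^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
By (\ref{eq:single}) it is enough to find a mixture $M$ with
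$P\leq\mathrm{e}^{\kappa}M$. In the first case we take $M=Q^n$.

In the second case assume first that $u=0$. Let $b$ minimize the strictly
convex function
$\frac{1}{2}\Vert b\Vert^2+\ln\int\exp(-b\cdot v)\,\mathrm{d}Q$, and let
$R$ be the probability measure proportional to $\exp(-b\cdot v)Q$. Then
$E_R[v]=b$, and
\[
\frac{\mathrm{d}P}{\mathrm{d}R^n}=\frac{1}{Z}\exp\left(-\frac{1}{2n}\Big\Vert\sum_i\left(v(x_i)-b\right)\Big\Vert^2\right)\leq\frac{1}{Z}
\]
for a normalizing constant $Z$. By Jensen's inequality,
$\ln Z\geq-\frac{1}{2}E_R\left[\Vert v-b\Vert^2\right]\geq-\kappa$.

For general $u$ we write
$\exp(\Vert s\Vert^2/(2n))=E[\exp(n^{-1/2}G\cdot s)]$ with a standard
Gaussian vector $G$. This represents $P$ as an average of distributions
of the type just treated, with $Q$ tilted by $\exp(n^{-1/2}G\cdot u)$.
The minimizer $b$ depends continuously on $G$, and we average the bounds.
\end{proof}

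In the second case the bound does not depend on the attractive part $u$
of the interaction, so it holds at and below a critical temperature. In
contrast to \cite{Lacker}, the approximating distribution is a mixture
that may depend on $n$.

\section{Asymptotic optimality}

\begin{theorem}\label{thm:sharp}
For all $2\leq k\leq n$ the supremum of $\Delta_k/\Delta_n$ over the
exchangeable distributions on $\{0,1\}^n$ with $\Delta_n>0$ equals
$k(k-1)/(n(n-1))$.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:main}. For the lower bound we draw
without replacement from an urn with $N/2$ balls of each of two colors,
and we let $N\to\infty$. Let $Q$ be uniform and put $\xi_i=2x_i-1$. If
$x\in\{0,1\}^j$ contains $s$ ones, then
\[
\frac{P_j(x)}{Q^j(x)}
=\frac{\prod_{i=0}^{s-1}\left(1-\frac{2i}{N}\right)\prod_{i=0}^{j-s-1}\left(1-\frac{2i}{N}\right)}{\prod_{i=0}^{j-1}\left(1-\frac{i}{N}\right)}
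=1-\frac{1}{N}\sum_{i<l\leq j}\xi_i\xi_l+O\left(N^{-2}\right).
\]
The products $\xi_i\xi_l$ are orthonormal under $Q^j$. As in the proof of
Theorem \ref{thm:urn} we have $\Delta_j=D(P_j\Vert Q^j)$, so
\[
\Delta_j=\frac{1}{2N^2}\binom{j}{2}+O\left(N^{-3}\right).
\]
Take the ratio of the cases $j=k$ and $j=n$.
\end{proof}

For these urns $E[\tilde{\mathcal{K}}_2]=-\binom{n}{2}^{1/2}/(N-1)$ when
$p=1/2$, so they also show that the constant $1/2$ in Theorem
\ref{thm:binomial} is optimal. The factor $t^2$ in Theorem
\ref{thm:poisson} is approached by Bernoulli distributions with mean
$\lambda\to0$, for which the divergence from $Po(\lambda)$ is
$\lambda+(1-\lambda)\ln(1-\lambda)\sim\lambda^2/2$.

\appendix

\section{General alphabets}\label{sec:general}

We complete the proof of Theorem \ref{thm:erasure}. Assume first that $A$
is the compact space $\Omega=\{0,1\}^{\mathbb{N}}$. Let
$\pi_\ell:\Omega\to\Omega$ replace all bits after the first $\ell$ by
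zeros, and let $P^{[\ell]}$ be the image of $P$ when $\pi_\ell$ is
applied to each coordinate. This is an exchangeable distribution over the
finite alphabet $\pi_\ell(\Omega)$. The image of a mixture is a mixture,
so $\Delta_n(P^{[\ell]})\leq\Delta_n(P)$.

Let $\nu_\ell$ be the mixing measure obtained for $P^{[\ell]}$, and let
$M_k^{[\ell]}$ be the corresponding mixtures. The probability measures on
$\Omega$ form a compact metrizable space, so a subsequence of $\nu_\ell$
converges weakly to some $\nu$. Along this subsequence
$M_k^{[\ell]}\to M_k$ and $P_k^{[\ell]}\to P_k$ weakly for every $k$.
Information divergence is jointly lower semi-continuous, so
(\ref{eq:erasure}) and (\ref{eq:single}) hold for $P$ and $\nu$. The case
$k=n$ of (\ref{eq:single}) shows that $D(P_n\Vert M_n)=\Delta_n$.

Any standard Borel space $A$ can be identified with a Borel subset of
$\Omega$. Enlarging the alphabet to $\Omega$ does not increase
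$\Delta_n$. Take the mixing measure obtained over $\Omega$, and apply a
measurable map $\Omega\to A$ that is the identity on $A$. This map leaves
$P$ unchanged, takes mixtures to mixtures, and does not increase any of
the divergences.

\section{Proof of Lemma \ref{lem:bits}}\label{sec:bits}

We may exchange the symbols $0$ and $1$ and replace $p$ by $1-p$, so we
assume that $a\leq1/2$. Put $I=I(X_1;X_2)$ and
\[
\omega=\frac{a}{1-a},\qquad\sigma=1-\omega,\qquad y=\frac{r}{\omega},\qquad x=1-\frac{p}{a}.
\]
Then $0\leq\sigma<1$ and $x<1$. Since $\Pr(X_1=X_2=1)=a^2(1-y)$, we have
$0<y\leq1$.

Let $\eta(1)=1$ and $\eta(0)=-\omega$. The density of $(X_1,X_2)$ with
respect to the product of the marginals is $1-y\,\eta(x_1)\eta(x_2)$. We
have
\[
E\left[\eta(X_1)^j\right]=\frac{\omega+(-\omega)^j}{1+\omega},
\]
which equals $\omega$ for $j=2$ and is at least $\omega\sigma$ for
$j\geq3$. The series
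$(1-z)\ln(1-z)+z=\sum_{j\geq2}z^j/(j(j-1))$ converges for $|z|\leq1$, so
\begin{equation}
\frac{2I}{r^2}=\frac{2}{r^2}\sum_{j\geq2}\frac{y^j\left(E\left[\eta(X_1)^j\right]\right)^2}{j(j-1)}
\geq1+\sigma^2\left(\frac{y}{3}+\frac{y^2}{6}+\frac{y^3}{10}\right).\label{eq:I}
\end{equation}
This proves the lemma if $m\leq r$.

Assume now that $m=r(1+h)$ with $h>0$. From $mp(1-p)=a^2(y-x^2)$ and
$p(1-p)=a(1-a)(1-x)(1+\omega x)$ we get
\[
h=\frac{\sigma x(1-x)-x^2(1-y)/y}{(1-x)(1+\omega x)}.
\]
The denominator is positive, so $0<x<1$ and
\begin{equation}
h\leq\sigma x-\frac{x^2(1-y)}{y}.\label{eq:h}
\end{equation}
The inequality between the arithmetic and geometric means of three
numbers gives
\begin{equation}
h^2\leq\sigma^2x^2\leq\frac{2\sigma x^3}{3y}+\frac{2\sigma x^3}{3y}+\frac{\sigma^4y^2}{12}
\leq\frac{4\sigma x^3}{3y}+\frac{\sigma^2y^2}{12}.\label{eq:h2}
\end{equation}
With the substitution $u=a(1-z)$ we have
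\[
d(a\Vert p)=\int_p^a\frac{a-u}{u(1-u)}\,\mathrm{d}u
=\omega\int_0^x\frac{z}{1-\sigma z-\omega z^2}\,\mathrm{d}z
\geq\omega\left(\frac{x^2}{2}+\frac{\sigma x^3}{3}\right),
\]
and therefore
\begin{equation}
\frac{4\,d(a\Vert p)}{r}\geq\frac{2x^2}{y}+\frac{4\sigma x^3}{3y}.\label{eq:d}
\end{equation}
Since $m^2/r^2=1+2h+h^2$, the inequalities (\ref{eq:I})--(\ref{eq:d})
combine to
\[
\frac{2I+4r\,d(a\Vert p)-m^2}{r^2}
\geq y\left(\frac{1}{3}+\frac{y}{12}+\frac{y^2}{10}\right)\sigma^2-2\sigma x+\frac{4-2y}{y}\,x^2 .
\]
The right hand side is a quadratic form in $\sigma$ and $x$. It is
non-negative because
\[
(4-2y)\left(\frac{1}{3}+\frac{y}{12}+\frac{y^2}{10}\right)=1+\frac{1-y}{3}+\frac{y^2(7-6y)}{30}\geq1 .
\]
This proves the lemma.

\begin{thebibliography}{99}

\bibitem{DF}
Diaconis, P. and Freedman, D.,
\newblock Finite exchangeable sequences,
\newblock Ann. Probab. {\bf 8} (1980) 745.

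\bibitem{JGK}
Johnson, O., Gavalakis, L., and Kontoyiannis, I.,
\newblock Relative entropy bounds for sampling with and without replacement,
\newblock arXiv:2404.06632, 2024.

\bibitem{Stam}
Stam, A.~J.,
\newblock Distance between sampling with and without replacement,
\newblock Statistica Neerlandica {\bf 32} (1978) 81.

\bibitem{HM}
Harremo{\"e}s, P. and Mat{\'u}{\v s}, F.,
\newblock Bounds on the information divergence for hypergeometric distributions,
\newblock arXiv:2002.03002, 2020.

\bibitem{SAY}
Song, R., Attiah, K.~M., and Yu, W.,
\newblock Coded downlink massive random access and a finite de Finetti theorem,
\newblock preprint, 2024.

\bibitem{GJK}
Gavalakis, L., Johnson, O., and Kontoyiannis, I.,
\newblock Finite de Finetti bounds in relative entropy,
\newblock arXiv:2407.12921, 2024.

\bibitem{Han}
Han, T.~S.,
\newblock Nonnegative entropy measures of multivariate symmetric correlations,
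\newblock Inform. Control {\bf 36} (1978) 133.

\bibitem{Csiszar}
Csisz{\'a}r, I.,
\newblock Sanov property, generalized $I$-projection and a conditional limit theorem,
\newblock Ann. Probab. {\bf 12} (1984) 768.

\bibitem{Lacker}
Lacker, D.,
\newblock Quantitative approximate independence for continuous mean field Gibbs measures,
\newblock Electron. J. Probab. {\bf 27} (2022).

\bibitem{AL}
Arnese, M. and Lacker, D.,
\newblock Approximate independence of typical marginals of high-dimensional probability measures,
\newblock arXiv:2611.07460, 2026.

\bibitem{TP}
Tang, J. and Polyanskiy, Y.,
\newblock Capacity of noisy permutation channels,
\newblock arXiv:2111.00559, 2021.

\bibitem{HNW}
Han, Y. and Niles-Weed, J.,
\newblock Approximate independence of permutation mixtures,
\newblock arXiv:2408.09341, 2024.

\bibitem{Rothaus}
Rothaus, O.~S.,
\newblock Logarithmic Sobolev inequalities and the spectrum of Sturm--Liouville operators,
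\newblock J. Funct. Anal. {\bf 39} (1980) 42.

\bibitem{Moran}
Moran, P.~A.~P.,
\newblock Random processes in genetics,
\newblock Proc. Cambridge Philos. Soc. {\bf 54} (1958) 60.

\bibitem{Lindsay}
Lindsay, B.~G.,
\newblock The geometry of mixture likelihoods: a general theory,
\newblock Ann. Statist. {\bf 11} (1983) 86.

\bibitem{LiBarron}
Li, J.~Q. and Barron, A.~R.,
\newblock Mixture density estimation,
\newblock in {\em Advances in Neural Information Processing Systems 12}, MIT Press, 2000.

\bibitem{BGK}
Berta, M., Gavalakis, L., and Kontoyiannis, I.,
\newblock A third information-theoretic approach to finite de Finetti theorems,
\newblock arXiv:2304.05360, 2023.

\bibitem{Finner}
Finner, H.,
\newblock A generalization of H{\"o}lder's inequality and some probability inequalities,
\newblock Ann. Probab. {\bf 20} (1992) 1893.

\bibitem{CY}
Chao, T.-W. and Yu, H.-H.~H.,
\newblock When entropy meets Tur{\'a}n: new proofs and a hypergraph Tur{\'a}n theorem,
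\newblock preprint, 2024.

\bibitem{HJK}
Harremo{\"e}s, P., Johnson, O., and Kontoyiannis, I.,
\newblock Thinning and information projections,
\newblock arXiv:1601.04255, 2016.

\bibitem{Yu}
Yu, Y.,
\newblock Monotonic convergence in an information-theoretic law of small numbers,
\newblock IEEE Trans. Inform. Theory {\bf 55} (2009) 5412.

\end{thebibliography}

\end{document}
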